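\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[comma,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{asmp}[thm]{Assumption}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{exam}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\MD}{\mathbf{D}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
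\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\Ext}{\operatorname{Ext}}
\newcommand{\Ucal}{\Upsilon_{\mathrm{Cal}}}

\title{Sensitivity of causal distributionally robust optimization\\ under calibration to the option surface}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compute the first-order model risk of an exotic option in continuous time when every competing model has to reproduce a continuum of call prices. The competing models are continuous martingales in a small bicausal Wasserstein ball around a reference model. We prove that the sensitivity of the worst-case price is the distance from the gradient of the payoff to the gradients of vanilla portfolios, and that static hedging achieves the same value. For multi-asset local volatility models with arbitrary correlation, this holds with all strikes and maturities constrained, and the sensitivity is explicit. For Malliavin-smooth nondegenerate models, which include stochastic and rough volatility models, it holds on compact windows of strikes and maturities. Some regularity is necessary. For a time-homogeneous elliptic local volatility, the formula holds if the volatility has one derivative in $L^2$, and it fails unless the volatility locally has $s$ derivatives in $L^2$ for every $s<1$. There are local volatilities, H\"older continuous of every order below one, for which calibration removes all first-order model risk although no fixed vanilla hedge does.
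\medskip

\noindent{\em Keywords}: distributionally robust optimization, sensitivity analysis, causal optimal transport, calibration, martingales with given marginals, Malliavin calculus.
\end{abstract}

\section{Introduction}

A pricing model is fitted to listed vanilla options before it is put to use. The fit does not identify the model: many martingales share the same call prices, and they assign different prices to path-dependent claims. The model risk of such a claim is therefore the risk that survives calibration. Martingale optimal transport measures it by the range of prices over all calibrated models \citep{Hobson,BHP}. This range makes no use of the reference model, and its endpoints typically come from extreme dynamics.

Distributionally robust optimization (DRO) gives a local version of the question. Let $X=(X_t)_{t\in[0,T]}$ be the reference martingale, $f$ a path-dependent payoff and $\cK$ a set of maturities and strikes. We study
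\begin{equation}\label{eqn-V}
V(\delta)=\sup\Bigl\{E[f(Y)]\;:\;E\bigl[[Y-X]_T\bigr]\le\delta^2,\ \ Y\text{ and }X\text{ have the same call prices on }\cK\Bigr\},
\end{equation}
where $Y$ ranges over continuous martingales coupled bicausally with $X$. The cost is the martingale part of the adapted Wasserstein distance of \citet{BBBE}.

Sensitivities of Wasserstein DRO were derived by \citet{BDOW} in the static case, by \citet{BW} in discrete time, and by \citet{BNP} for balls of drift and volatility coefficients. Our starting point is the work of \citet{JO}. They obtained the cost in \eqref{eqn-V} as a parabolic scaling limit of discrete costs and computed the sensitivity under a martingale constraint, for a Brownian reference model and without calibration. Their result can be read as follows. The payoff has a \emph{gradient} $\nabla f$, which is a square-integrable martingale, and the sensitivity is its norm. The first-order adversary is $X+\delta\nabla f/\|\nabla f\|$. In general it misprices vanilla options at order $\delta$, so market quotes rule it out.

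Lagrange multipliers suggest the correction. Let $\cV$ be the closure of the gradients of portfolios of quoted options, and set
\begin{equation}\label{eqn-ups}
\Ucal=\operatorname{dist}(\nabla f,\cV).
\end{equation}
The bound $V(\delta)\le V(0)+\Ucal\delta+o(\delta)$ is immediate. The reverse bound asks for models that follow a prescribed direction and yet match a continuum of prices \emph{exactly}. We show that such models exist in great generality, and that they need not exist when the volatility depends irregularly on the spot.

Our first result, Theorem~\ref{thm-lv}, constrains \emph{all} strikes and maturities. Each asset follows a local volatility model with a Lipschitz or Sobolev coefficient, and the correlation is an arbitrary predictable process. We prove that
\begin{equation}\label{eqn-main}
V(\delta)=V(0)+\Ucal\,\delta+o(\delta),
\end{equation}
and that optimal static hedging against uncalibrated models has the same expansion. For one asset driven by a Brownian motion $W$, with $\nabla f=\int\varphi\md W$, the sensitivity is
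\begin{equation}\label{eqn-var}
\Ucal=E\Bigl[\int_0^T\operatorname{Var}(\varphi_t\,|\,X_t)\md t\Bigr]^{1/2}.
\end{equation}
Calibration thus removes exactly the part of the volatility exposure $\varphi$ that is a function of time and spot.

Our second result, Theorem~\ref{thm-sv}, needs no Markov structure. It proves \eqref{eqn-main} for Malliavin-smooth nondegenerate reference models when $\cK$ is a compact rectangle on which butterfly spreads have positive prices. This class contains local-stochastic and rough volatility models.

Our third result, Theorem~\ref{thm-rough}, shows that \eqref{eqn-main} can fail. Let $\md X=\sigma(X)\md W$, with $\sigma$ bounded above and away from zero, and constrain all calls. By the first theorem, \eqref{eqn-main} holds if $\sigma'\in L^2$. Conversely, if \eqref{eqn-main} holds for all smooth payoffs depending on two dates, then $\sigma\in H^s_{\mathrm{loc}}$ for every $s<1$. A single jump of $\sigma$ is therefore enough to break the formula. If $\sigma$ is rough everywhere, the model is \emph{rigid}: $V(\delta)=V(0)+o(\delta)$ for every payoff with a gradient, even when $\Ucal>0$.

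The closest earlier results concern two-period models. \citet{ST} constrained the first marginal. \citet{S} constrained both marginals, for one asset whose transition density is bounded above and below on a bounded support. He obtained the analogue of \eqref{eqn-ups} from an implicit function theorem, and we share his reduction of the problem to an estimate of the distance from the constraint set. In continuous time, \citet{HM} derived small-uncertainty hedges with a liquid vanilla option, and \citet{CCLR} proved stability of optimal transport calibration to finitely many prices. Hedging a path-dependent option by conditioning its gamma on the spot goes back to \citet{Dupire}; see also \citet{Bergomi}. We know of no earlier result giving the sensitivity under a continuum of marginal constraints in continuous time, nor of an earlier instance of the rigidity.

The three proofs are different. For local volatility we normalize a perturbed variance by its conditional mean, as in the calibration of local-stochastic volatility \citep{GHL}. We do not solve the resulting McKean--Vlasov equation, for which see \citet{JZ,Mustapha}. A finite-dimensional fixed point and a total variation estimate are enough. For smooth models we construct a right inverse of the linearized constraint, calibrate up to an error $O(\delta^3)$, and remove this error by switching to an auxiliary diffusion with probability $\delta^{5/2}$. For the converse we read the equality of marginals as an elliptic equation for $\sigma^{-2}$ at frequencies of order $1/\delta$.

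Section~\ref{sec-pre} fixes the setting and Section~\ref{sec-tools} collects some tools, whose proofs are in Section~\ref{sec-aux}. Section~\ref{sec-main} states the theorems, with examples, and reduces the first two to a construction of calibrated models. The theorems are proved in Sections~\ref{sec-lv}, \ref{sec-sv} and \ref{sec-rough}.

\section{Preliminaries}\label{sec-pre}

\subsection{Notations}
Fix $T>0$ and an $m$-dimensional Brownian motion $B$ with its augmented filtration $(\cF_t)$. For a square-integrable martingale $M$ with $M_0=0$, write $\|M\|^2=E[|M_T|^2]=E[[M]_T]$. Let $\bH$ be the Hilbert space of such $\R^d$-valued $(\cF_t)$-martingales. We identify an element of $\bH$ with its terminal value. The \emph{reference model} is a process $X$ with $X_0\in\R^d$ and $X-X_0\in\bH$. Expressions such as $E[G_t|X_t]$ denote versions that are jointly measurable in $(t,X_t)$.

The letter $C$ denotes finite constants that may vary between occurrences, and $\fn_t$ is the centred Gaussian density with variance $t$. We write $\hat\phi(v)=\int e^{ivx}\phi(x)\md x$ and $\la v\ra=(1+v^2)^{1/2}$, and $H^r$ is the $L^2$-Sobolev space of order $r$. The uncentred Hardy--Littlewood maximal function of $g$ is $g^\star$. If $g$ is absolutely continuous with $g'\in L^2(\R)$, then
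\begin{equation}\label{eqn-max}
|g(y)-g(x)|\le|y-x|\,(g')^\star(x),\qquad \|(g')^\star\|_{L^2}\le C\|g'\|_{L^2}.
\end{equation}

\subsection{Bicausal perturbations and calibration}
\begin{defn}
A \emph{model} is a continuous square-integrable $\R^d$-valued martingale $Y$ with $Y_0=X_0$ and absolutely continuous quadratic variation. It may be defined on any filtered probability space that satisfies the usual conditions and carries a copy of $B$ as a Brownian motion of its filtration. Functionals of $B$, and in particular $X$, are then defined on the same space.
\end{defn}

\begin{rmk}
A model is a bicausal coupling of $X$ with a filtered process, in the spirit of \citet{BBP}. For the reference model $X=B$ of \citet{JO}, it gives the same balls as their definition through laws. Indeed, a bicausal coupling of the laws is a model by their Proposition~2.2. Conversely, a model with covariance rate $a$ satisfies $\|Y-B\|^2\ge E\int_0^T\operatorname{tr}((\sqrt{a_t}-\mathrm{Id})^2)\md t$, with equality for the bicausal coupling $\md Y=\sqrt a\md B$.
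\end{rmk}

The set $\cK$ is either the \emph{full surface} $(0,T]\times\R$ or a \emph{window} $[t_0,T]\times[k_-,k_+]$, where $0<t_0<T$ and $k_-<k_+$. Letting the window depend on the asset would only change the notation. For a scalar martingale $Y$, put $c^Y(t,k)=E[(Y_t-k)^+]$. A model is \emph{calibrated} if $c^{Y^i}=c^{X^i}$ on $\cK$ for $i=1,\dots,d$. The value $V(\delta)$ in \eqref{eqn-V} is the supremum of $E[f(Y)]$ over calibrated models with $\|Y-X\|\le\delta$.

A \emph{vanilla portfolio} is a finite sum of payoffs $\omega\mapsto h(\omega^i_t)$, where $h''\in C_c^\infty$ and $\{t\}\times\operatorname{supp}h''\subset\cK$. It has the same price in all calibrated models. The robust static hedging problem is
\[
\overline V(\delta)=\inf_{g}\ \sup_{\|Y-X\|\le\delta}\ \bigl\{E[f(Y)-g(Y)]+E[g(X)]\bigr\},
\]
where $g$ ranges over vanilla portfolios and $Y$ over all models, calibrated or not. Clearly $V\le\overline V$.

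\section{Tools from stochastic analysis}\label{sec-tools}

\subsection{The gradient of a payoff}
\begin{defn}
A Borel payoff $f:C([0,T];\R^d)\to\R$ has \emph{gradient} $\nabla f\in\bH$ if, uniformly over models $Y$ as $\|Y-X\|\to0$,
\[
E[f(Y)]=E[f(X)]+E\bigl[\la(\nabla f)_T,Y_T-X_T\ra\bigr]+o(\|Y-X\|).
\]
\end{defn}
Without calibration, the sensitivity of such a payoff is $\|\nabla f\|$. The next criterion allows kinks, provided that the reference model avoids them almost surely. It applies to Asian, basket, forward-start, cliquet and discretely monitored lookback options.

\begin{lem}\label{lem-grad}
Suppose that $|f(\omega)-f(\eta)|\le C(1+\|\omega\|_\infty+\|\eta\|_\infty)\|\omega-\eta\|_\infty$, and that $f$ is almost surely Fr\'echet differentiable at $X$. Then $f$ has a gradient, determined by $E[\la(\nabla f)_T,M_T\ra]=E[f'(X)M]$ for $M\in\bH$.
\end{lem}

In particular, the gradient of $h(\omega^i_t)$ is the centred variable $h'(X^i_t)-E[h'(X^i_t)]$, placed in the $i$-th coordinate. Let $\cV\subset\bH$ be the closure of the gradients of vanilla portfolios, and put $\cT=\cV^\perp$. Then $\Ucal$ is the norm of the projection of $\nabla f$ on $\cT$. Moreover, $M\in\cT$ if and only if
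\begin{equation}\label{eqn-T}
E[M^i_t\1_{\{X^i_t>k\}}]=0\quad\text{for all $i$, all $t$, and almost every $k$ with }(t,k)\in\cK.
\end{equation}

\subsection{Marginals and local times}
We use the superposition principle of \citet{Figalli}, in the form given by \citet[Theorem~2.5]{Trevisan}.

\begin{thm}\label{thm-sup}
Let $(\mu_t)_{t\in[0,T]}$ be a weakly continuous family of probability measures on $\R$. Let $a\ge0$ be Borel with $\int_0^T\!\int a\md\mu_t\md t<\infty$, and suppose that $\partial_t\mu=\frac12\partial_x^2(a\mu)$ in distributions. Then $\md Y=\sqrt{a(t,Y)}\md W$ has a weak solution with marginals $\mu_t$.
\end{thm}

\begin{lem}\label{lem-loc}
Let $S$ be a scalar continuous martingale with $\md[S]\le C\md t$ and local times $L^x$. For every continuous adapted process $D$, every $x$ and all $s\le s'$,
\[
E\Bigl[\int_s^{s'}D_t^2\md L^x_t\Bigr]\le C\sqrt{s'-s}\;E\Bigl[\sup_{t\le s'}D_t^2\Bigr].
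\]
\end{lem}

\subsection{Malliavin-smooth processes}
Let $\MD$ be the Malliavin derivative with respect to $B$, and let $\|\cdot\|_{k,p}$ be the associated Sobolev norms \citep{Nualart}. Fix $\kappa\in(0,1/2]$.

\begin{defn}
A predictable process $G$ is \emph{smooth} if $\sup_t\|G_t\|_{k,p}<\infty$ for all $k,p$. It is \emph{$\kappa$-smooth} if in addition
\[
\|\MD_sG_t\|_{k,p}\le C_{k,p}(t-s)^{\kappa-1/2}\quad\text{for all $k,p$ and almost all }s<t.
\]
A scalar process $Z=Z_0+\int b\md t+\int\la\Sigma,\md B\ra$ is \emph{nondegenerate} if $b$ and $\Sigma$ are $\kappa$-smooth and $\sup_tE[|\Sigma_t|^{-p}]<\infty$ for all $p$.
\end{defn}

Both classes of processes are algebras. Lebesgue and It\^o integrals of smooth processes are smooth, and so is $|\Sigma|^{-2}$ in the nondegenerate case.

\begin{lem}\label{lem-ibp}
Let $Z$ be nondegenerate. Then $\MD_sZ_t=\Sigma_s+U_{s,t}$ for $s<t$, where $\|U_{s,t}\|_{k,p}\le C_{k,p}(t-s)^\kappa$. For every $t_1>0$ and $n\ge1$ there is $C$ such that
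\begin{equation}\label{eqn-ibp}
\bigl|E\bigl[Fe^{iwZ_s+iv(Z_t-Z_s)}\bigr]\bigr|\le C\|F\|_{n,2}\bigl(1+|w|+|v|\sqrt{t-s}\bigr)^{-n}
\end{equation}
for all $t_1\le s\le t\le T$, all $v,w\in\R$ and all Malliavin-smooth random variables $F$.
\end{lem}

\section{Sensitivity of calibrated bicausal DRO}\label{sec-main}

\subsection{Local volatility and the full surface}
\begin{asmp}\label{asmp-lv}
For each $i$, $\md X^i=\sigma_i(t,X^i)\md W^i$, where $W^i=\int\la e^i,\md B\ra$ for a predictable unit vector $e^i$. The function $\sigma_i:[0,T]\times\R\to[0,\infty)$ is continuous, and one of the following holds.
\begin{enumerate}[(a)]
\item $\sigma_i$ is Lipschitz in $x$, uniformly in $t$, and almost surely $\sigma_i(t,X^i_t)>0$ for all $t$.
\item $\sigma_i$ depends only on $x$, is bounded above and away from zero, and $\sigma_i'\in L^2(\R)$.
\end{enumerate}
\end{asmp}
Case (a) contains the Bachelier and Black--Scholes models. No regularity is required of the correlations $\la e^i,e^j\ra$.

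\begin{thm}\label{thm-lv}
Let Assumption~\ref{asmp-lv} hold, let $\cK$ be the full surface, and let $f$ have a gradient. Then
\begin{equation}\label{eqn-exp}
V(\delta)=V(0)+\Ucal\delta+o(\delta)\quad\text{and}\quad\overline V(\delta)=V(0)+\Ucal\delta+o(\delta).
\end{equation}
Writing $(\nabla f)^i=\int\la\varphi^i,\md B\ra$, we have
\begin{equation}\label{eqn-formula}
\Ucal^2=\sum_{i=1}^dE\Bigl[\int_0^T\Bigl(|\varphi^i_t|^2-E\bigl[\la\varphi^i_t,e^i_t\ra\,\big|\,X^i_t\bigr]^2\Bigr)\md t\Bigr].
\end{equation}
\end{thm}

\begin{exam}
Let $X=B$ be scalar. Consider the forward-start straddle $f(\omega)=|\omega_T-\omega_s|$, and put $\tau=T-s$. Its gradient is $\operatorname{sgn}(X_T-X_s)$, so the uncalibrated sensitivity is $1$. We have $\varphi_t=0$ for $t<s$, and for $t=s+r$,
\[
\varphi_t=2\fn_{\tau-r}(X_t-X_s),\qquad E[\varphi_t|X_t]=2\fn_{\tau-r^2/t}(rX_t/t).
\]
A Gaussian integral gives
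\[
\Ucal^2=1-\frac2\pi\int_0^\tau\Bigl(\tau^2-\frac{r^4}{(s+r)^2}\Bigr)^{-1/2}\md r .
\]
This vanishes at $s=0$, where $f$ is a vanilla option, and increases to $1-2/\pi$ as $s/\tau\to\infty$. For a distant start date, about $60\%$ of the first-order risk survives calibration.
\end{exam}

\begin{exam}
Let $X^1,X^2$ be Brownian motions with correlation $\varrho$, and let $f(\omega)=\omega^1_T\omega^2_T$. Then $\nabla f=(X^2,X^1)$, so $\|\nabla f\|^2=2T$ and $\Ucal^2=2T(1-\varrho^2)$. This value is attained by a constant change of the correlation. By Theorem~\ref{thm-lv}, no calibrated perturbation does more harm to first order.
\end{exam}

\subsection{General smooth models}
\begin{asmp}\label{asmp-sv}
The set $\cK=[t_0,T]\times[k_-,k_+]$ is a window. Each coordinate of $X$ has the form $\Phi(Z)$, where
\begin{enumerate}[(a)]
\item $Z$ is nondegenerate, and the density $\rho(t,\cdot)$ of $Z_t$ is positive on $\cK$;
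\item $\Phi\in C^2(\R)$ is strictly increasing, equals the identity on an open interval $O\supset[k_-,k_+]$, and $\sup_tE[\Phi'(Z_t)^p]<\infty$ for some $p>2$.
\end{enumerate}
\end{asmp}
By Lemma~\ref{lem-ibp}, $\rho$ exists and is jointly continuous for $t>0$. The map $\Phi$ allows for prices that have only finitely many moments.

\begin{thm}\label{thm-sv}
Let Assumption~\ref{asmp-sv} hold and let $f$ have a gradient. Then \eqref{eqn-exp} holds.
\end{thm}

By \eqref{eqn-T}, $\Ucal^2$ is the residual variance in the linear regression of each coordinate of $(\nabla f)_T$ on the digital payoffs $\1_{\{X^i_t>k\}}$, $(t,k)\in\cK$, summed over the assets.

\begin{exam}
Let $X=e^\xi$ be a martingale, where $\xi$ is nondegenerate and has positive densities, and suppose that $E[X_T^p]<\infty$ for some $p>2$. Then Assumption~\ref{asmp-sv} holds for every window with $k_->0$. To see this, take $Z=\Lambda(\xi)$ and $\Phi=\exp\circ\Lambda^{-1}$. Here $\Lambda$ is a smooth increasing diffeomorphism of $\R$ which equals $\exp$ on a large compact interval and is affine near $\pm\infty$.

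This covers local-stochastic volatility models in which the log-price and the factors solve a uniformly elliptic equation with $C_b^\infty$ coefficients. Subject to the moment condition, it also covers the rough Bergomi model of \citet{BFG} with correlation in $(-1,1)$ and a continuous positive forward variance curve. There $\kappa$ is the Hurst index, and the densities are positive because $\xi_t$ is Gaussian conditionally on the noise that drives the volatility.
\end{exam}

\subsection{Necessity of regularity and rigidity}
Let $d=1$ and $W=\int\la e,\md B\ra$ with $|e|=1$. Suppose that
\begin{equation}\label{eqn-hom}
\md X=\sigma(X)\md W,\qquad\sigma\text{ Borel},\quad 0<\inf\sigma\le\sup\sigma<\infty .
\end{equation}
Put $\fm=\sigma^{-2}$, and for real $\eta\in C_c^\infty(\R)$ set
\[
Q_\eta(R)=R^2\int_R^{8R}|\widehat{\eta\fm}(u)|^2\md u .
\]
The function $\eta\fm$ belongs to the Besov space $B^1_{2,\infty}$ exactly when $Q_\eta$ is bounded. We call $\sigma$ \emph{everywhere rough} if every open interval contains the support of some $\eta$ with $\lim_{R\to\infty}Q_\eta(R)=\infty$. A \emph{two-date payoff} is a function $g(\omega_s)h(\omega_T)$ with $0<s<T$ and $g,h\in C_b^\infty$.

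\begin{thm}\label{thm-rough}
Assume \eqref{eqn-hom} and let $\cK$ be the full surface.
\begin{enumerate}[(i)]
\item Suppose that \eqref{eqn-main} holds for all two-date payoffs. Then $\eta\fm\in B^1_{2,\infty}$ for every $\eta\in C_c^\infty$. In particular, $\sigma\in H^s_{\mathrm{loc}}$ for all $s<1$, and $\sigma$ has a continuous version.
\item Suppose that $\sigma$ is everywhere rough. Then $V(\delta)=V(0)+o(\delta)$ for every payoff with a gradient, although $\Ucal>0$ for some two-date payoffs.
\end{enumerate}
\end{thm}

In case (ii), every fixed vanilla hedge $g$ leaves the sensitivity $\|\nabla f-\nabla g\|\ge\Ucal$. The surface as a whole leaves none.

\begin{exam}
Let
\[
\sigma(x)=\Bigl(3+\sum_{j\ge1}j2^{-j}\cos(2^jx)\Bigr)^{-1/2}.
\]
This function is H\"older continuous of every order below one, so \eqref{eqn-hom} has a unique strong solution. For $|u-2^j|\le2^{j-2}$ we have $\widehat{\eta\fm}(u)=\frac12j2^{-j}\hat\eta(u-2^j)+O(2^{-3j})$. Choosing $2^j\in[2R,4R)$, we see that $Q_\eta(R)$ grows at least like $(\log R)^2$ whenever $\eta\neq0$. Thus $\sigma$ is everywhere rough, and the Lipschitz condition in Theorem~\ref{thm-lv} cannot be weakened to any H\"older condition.
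\end{exam}

\begin{rmk}
Two questions are left open. We do not settle the borderline between $H^1$ and $B^1_{2,\infty}$. For general smooth models and the full surface, we obtain only the upper bound in \eqref{eqn-exp}.
\end{rmk}

\subsection{Strategy of the proofs}
Call $M\in\bH$ \emph{attainable} if there are calibrated models $Y^\delta$ with $\|Y^\delta-X-\delta M\|=o(\delta)$ as $\delta\downarrow0$. The attainable set is closed, because $\limsup_{\delta\downarrow0}\delta^{-1}\inf_Y\|Y-X-\delta M\|$ is $1$-Lipschitz in $M$.

\begin{lem}\label{lem-key}
If a dense subset of $\cT$ is attainable, then \eqref{eqn-exp} holds for every payoff with a gradient.
\end{lem}
\begin{proof}
For each vanilla portfolio $g$, the definition of the gradient gives
\[
V(\delta)\le\overline V(\delta)\le V(0)+\|\nabla f-\nabla g\|\delta+o(\delta).
\]
This yields the upper bounds, and it settles the case $\Ucal=0$. Otherwise, let $M$ be the projection of $\nabla f$ on $\cT$, normalized to have norm one. It is attainable. Given $\lambda\in(0,1)$, the model $Y^{\lambda\delta}$ is admissible for $V(\delta)$ when $\delta$ is small, and $E[f(Y^{\lambda\delta})]=V(0)+\lambda\Ucal\delta+o(\delta)$. Let $\lambda\uparrow1$.
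\end{proof}

The constraints and the squared norm both split over the coordinates. We therefore write the constructions for one coordinate and drop the index $i$. At the end of each proof we say how the coordinates are combined.

\section{Proofs for local volatility models}\label{sec-lv}
In this section $\cK$ is the full surface.

\begin{lem}\label{lem-markov}
Under Assumption~\ref{asmp-lv}, or under \eqref{eqn-hom}, $\cV$ consists of the martingales in $\bH$ of the form $\int z(t,X_t)\md W_t$. If $M=\int\la\alpha,\md B\ra\in\cT$, then $E[\la\alpha_t,e_t\ra|X_t]=0$ and $E[M_t|X_t]=0$ for almost every $t$.
\end{lem}
\begin{proof}
The space $\cV$ contains every centred square-integrable function of a single $X_t$. For $h\in C_c^\infty((0,T)\times\R)$, put $w(t,x)=\int_0^xh(t,y)\md y$. It\^o's formula gives
\[
\int_0^T(\sigma h)(t,X_t)\md W_t=-\int_0^T\bigl(\partial_tw+\tfrac12\sigma^2\partial_x^2w\bigr)(t,X_t)\md t\in\cV .
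\]
Since $\sigma(t,X_t)>0$, the functions $\sigma h$ are dense in $L^2(\md t\,P(X_t\in\md x))$. This proves one inclusion.

In both settings the equation for $X$ is well posed in law. Hence $X$ is Markov with respect to $(\cF_t)$ and has the predictable representation property in its own filtration. Also, $\md W=\md X/\sigma$. For bounded $h$, the martingale $N_s=E[h(X_t)|\cF_s]$, $s\le t$, is thus a function of $(s,X_s)$, and $\md N=\zeta\md W$ for some $\zeta$. In $L^2(\md s\otimes P)$,
\[
\zeta_s=\lim_{r\downarrow0}r^{-1}E\bigl[(N_{(s+r)\wedge t}-N_s)(W_{(s+r)\wedge t}-W_s)\,\big|\,\cF_s\bigr].
\]
By the Markov property, the right-hand side is a function of $(s,X_s)$. This proves the other inclusion. The last assertion follows by orthogonality.
\end{proof}

From now on Assumption~\ref{asmp-lv} is in force. Let $\Gamma_t$ be the Lipschitz constant of $\sigma$ in case (a), and let $\Gamma_t=(\sigma')^\star(X_t)$ in case (b). By \eqref{eqn-max}, $|\sigma(t,y)-\sigma(t,X_t)|\le\Gamma_t|y-X_t|$ for all $y$.

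\begin{lem}\label{lem-lin}
For $M\in\bH$ we have $E\int_0^T\Gamma_t^2M_t^2\md t\le C\|M\|^2$. If $\gamma$ is predictable with $|\gamma|\le\Gamma$ and $N\in\bH$, then the solution of $\md D=\gamma D\md W+\md N$, $D_0=0$, satisfies $\|D\|\le C\|N\|$.
\end{lem}
\begin{proof}
We have $E\int_s^{s+h}\Gamma^2M^2\md t\le C\sqrt h\,E[M_{s+h}^2]$. This is clear in case (a). In case (b) it follows from the occupation times formula, Lemma~\ref{lem-loc} and Doob's inequality. After localization we obtain
\[
E[D_{s+h}^2]\le E[D_s^2]+C\sqrt h\,E[D_{s+h}^2]+2\|N\|^2 .
\]
Choose $h$ with $C\sqrt h\le1/2$ and iterate.
\end{proof}

Conditional expectations given the spot are not stable under weak convergence. The next lemma gives convergence in total variation. Its first step is the $L^2$ perturbation argument of \citet[Chapter~7]{SV}.

\begin{lem}\label{lem-tv}
The measure $\md t\,P(X_t\in\md x)$ is absolutely continuous. Let $Y^k$ be $(\cF_t)$-martingales with $Y^k_0=X_0$ and $\|Y^k-X\|\to0$. Suppose that $\md[Y^k]_t=(1+\eps^k_t)\sigma^2(t,Y^k_t)\md t$, where $\|\eps^k\|_{L^\infty}\to0$. Then, for every bounded predictable $G$,
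\[
\sup_{|g|\le1}\Bigl|E\int_0^TG_t\bigl(g(t,Y^k_t)-g(t,X_t)\bigr)\md t\Bigr|\longrightarrow0,
\]
where the supremum is over Borel functions.
\end{lem}
\begin{proof}
\emph{Step 1.} Let $S$ be a continuous martingale on $[0,1]$ with $S_0=0$, $\md[S]=a\md t$ and $|a-1|\le\eps\le1/2$. Let $p_t$ be the law of $S_t$, and let $r_t=E[a_t-1;S_t\in\cdot\,]$. Then $|r_t|\le\eps p_t$, and It\^o's formula gives
\[
\hat p_t(v)-\hat\fn_t(v)=-\int_0^t\tfrac{v^2}2e^{-v^2(t-s)/2}\,\hat r_s(v)\md s .
\]
Let $\zeta$ be a Gaussian mollifier in $x$. Young's inequality in $t$ and Plancherel's theorem show that, in $L^2([0,1]\times\R)$,
\[
\|(p-\fn)*\zeta\|\le\|r*\zeta\|\le\eps\|p*\zeta\|\le\eps\|(p-\fn)*\zeta\|+\eps\|\fn\| .
\]
All these norms are finite. Removing the mollifier gives $\|p-\fn\|_{L^2}\le2\eps\|\fn\|_{L^2}$. Since $\|p-\fn\|_{L^1}=2\iint(\fn-p)^+$, it follows that $\|p-\fn\|_{L^1}\le\varpi(\eps)$ for a universal function $\varpi$ with $\varpi(0+)=0$.

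\emph{Step 2.} By approximation in $L^1$, we may assume that $G$ is a simple process on a uniform grid. We may refine the grid, so its mesh $h$ is as small as we like. For a grid point $s$, put $\bar a=\sigma^2(s,X_s)>0$. Let $\tau$ be the first time $t\ge s$ at which $|\sigma^2(t,Y^k_t)/\bar a-1|\ge\eps/2$. Follow $Y^k$ up to $\tau$, and continue with increments $\sqrt{\bar a}\md W$. For large $k$, Step~1 applies to this process, conditionally on $\cF_s$ and after scaling. Hence
\[
\Bigl|E\Bigl[\int_s^{s+h}g(t,Y^k_t)\md t\,\Big|\,\cF_s\Bigr]-\int_s^{s+h}\!\!\int g(t,x)\,\fn_{\bar a(t-s)}(x-Y^k_s)\md x\md t\Bigr|
\le h\varpi(\eps)+2hP(\tau<s+h|\cF_s).
\]
The same bound holds with $X$ in place of $Y^k$. As $k\to\infty$, the two Gaussian terms differ by $o(1)$ in $L^1$, uniformly in $g$. Summing over $s$, the upper limit in the statement is at most $2T\|G\|_{L^\infty}(\varpi(\eps)+2\pi_h)$, where
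\[
\pi_h=P\Bigl(\sup_{|t-s|\le h}\bigl|\sigma^2(t,X_t)/\sigma^2(s,X_s)-1\bigr|\ge\eps/4\Bigr).
\]
The path $t\mapsto\sigma(t,X_t)$ is continuous and positive, so $\pi_h\to0$ as $h\to0$. Now let $\eps\to0$. The same estimate for $X$, with $g$ the indicator of a null set, proves absolute continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-lv}]
Formula \eqref{eqn-formula} follows from Lemma~\ref{lem-markov}. By Lemma~\ref{lem-key}, it remains to show that every $M=\int\la\alpha,\md B\ra\in\cT$ is attainable.

\emph{Step 1: reduction to bounded perturbations.} By Lemma~\ref{lem-tv}, $\gamma_t=\partial_x\sigma(t,X_t)$ exists $\md t\otimes P$-almost everywhere, and $|\gamma|\le\Gamma$. Put $\beta=\alpha-\gamma Me$. Then $\md M=\gamma M\md W+\la\beta,\md B\ra$. By Lemmas~\ref{lem-markov} and \ref{lem-lin}, $\beta$ is square-integrable and $E[\la\beta_t,e_t\ra|X_t]=0$. The processes
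\[
\1_{\{\sigma(t,X_t)>1/k\}}\Bigl(\beta_t\1_{\{|\beta_t|\le k\}}-e_tE\bigl[\la\beta_t,e_t\ra\1_{\{|\beta_t|\le k\}}\big|X_t\bigr]\Bigr)
\]
have the same two properties and converge to $\beta$ in $L^2$. By Lemma~\ref{lem-lin} and the closedness of the attainable set, we may therefore assume that
\begin{equation}\label{eqn-M}
\md M=\gamma M\md W+\sigma(t,X)\la\xi,\md B\ra,\qquad|\xi|\le K,\qquad E[\la\xi_t,e_t\ra|X_t]=0
\end{equation}
for some constant $K$. Let $K\delta\le1/2$ and put $v_t=|e_t+\delta\xi_t|^2$.

\emph{Step 2: calibration on cells.} For $n\ge2$, choose a continuous $\sigma_n$, Lipschitz in $x$, with $|\sigma_n-\sigma|\le\sigma/n$. Take $\sigma_n=\sigma$ in case (a) and a mollification in case (b). Choose a Lipschitz partition of unity $\chi_1,\dots,\chi_J$ on $[0,T]\times\R$, where $\chi_J$ vanishes on $[0,T]\times[-n,n]$ and the other supports have diameter at most $1/n$. For $w$ in the cube $[(1+K\delta)^{-2},(1-K\delta)^{-2}]^J$, put $\lambda=(\sum_jw_j\chi_j)^{1/2}$ and solve
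\[
\md Y=(\sigma_n\lambda)(t,Y)\la e+\delta\xi,\md B\ra,\qquad Y_0=X_0 .
\]
The coefficient is Lipschitz, so $Y$ depends continuously on $w$. Write $\mathbf E=E\int_0^T\cdot\md t$, with functions of $(t,x)$ evaluated at $(t,Y_t)$, and let $\eps=1/(nJ)$. The continuous map
\[
w\longmapsto\Bigl(\frac{\eps+\mathbf E[\chi_j]}{\eps+\mathbf E[\chi_jv]}\Bigr)_{j\le J}
\]
sends the cube into itself. By Brouwer's theorem it has a fixed point. Call the corresponding process $Y^{\delta,n}$. Since $v\ge1/4$, the fixed point satisfies
\begin{equation}\label{eqn-fix}
\mathbf E[\chi_j(w_jv-1)]=\eps(1-w_j),\qquad|w_j-1|\,\mathbf E[\chi_j]\le4\bigl|\mathbf E[\chi_j(v-1)]\bigr| .
\end{equation}
We have $\lambda^2v-1=\sum_j\chi_j(w_jv-1)$. The first identity and uniform continuity therefore give, for fixed $\delta$,
\begin{equation}\label{eqn-cell}
\lim_{n\to\infty}\mathbf E[h\,(\lambda^2v-1)]=0\qquad\text{for all }h\in C_c([0,T]\times\R).
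\end{equation}

\emph{Step 3: the direction is $M$.} Take any sequence of pairs $(\delta,n)$ with $\delta\to0$ and $n\ge\delta^{-2}$. Write $Y=Y^{\delta,n}$ and $D=(Y-X)/\delta$. Then
\[
\md D=\gamma^\delta D\md W+\sigma(t,Y)\la\xi^\delta,\md B\ra,\qquad
\xi^\delta=\delta^{-1}\bigl((\sigma_n/\sigma)\lambda\,(e+\delta\xi)-e\bigr).
\]
Here $\sigma_n/\sigma=1$ where $\sigma=0$. The process $\gamma^\delta$ is the difference quotient of $\sigma(t,\cdot)$ between $X_t$ and $Y_t$, set equal to $\gamma_t$ when $X_t=Y_t$. The processes $\xi^\delta$ are uniformly bounded, and so are the moments of $\sup_t|Y_t|$. By Lemma~\ref{lem-lin}, $\|D\|\le C$. Thus $Y\to X$, and $\gamma^\delta\to\gamma$ in measure.

Sum the second relation in \eqref{eqn-fix} over $j$. For a suitable choice of signs in $g=\sum_j\pm\chi_j$, we get
\[
\mathbf E[|\lambda^2-1|]\le8\delta\,E\int_0^T\la\xi_t,e_t\ra\,g(t,Y_t)\md t+C\delta^2 .
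\]
By \eqref{eqn-M}, the expectation on the right vanishes when $Y$ is replaced by $X$. Lemma~\ref{lem-tv} therefore shows that $\mathbf E[|\lambda^2-1|]=o(\delta)$. Hence $\xi^\delta\to\xi$ in measure. Now
\[
\md(D-M)=\gamma^\delta(D-M)\md W+(\gamma^\delta-\gamma)M\md W+\la\sigma(t,Y)\xi^\delta-\sigma(t,X)\xi,\md B\ra .
\]
The second term tends to zero in $\bH$ by dominated convergence, and the third by uniform integrability. Lemma~\ref{lem-lin} gives $\|D-M\|\to0$. As the sequence was arbitrary,
\begin{equation}\label{eqn-dir}
\sup_{n\ge\delta^{-2}}\|Y^{\delta,n}-X-\delta M\|=o(\delta).
\end{equation}

\emph{Step 4: exact calibration.} Fix $\delta$. The coefficients have linear growth, uniformly in $n$, so the laws of $(B,Y^{\delta,n})$ are tight and have bounded moments of all orders. Let $(B,Y^\delta)$ be a limit point. In their joint filtration, $B$ is a Brownian motion and $Y^\delta$ is a continuous martingale with $\md[Y^\delta]\le C(1+|Y^\delta|^2)\md t$. Hence $Y^\delta$ is a model. The variable $X_T+\delta M_T$ is a measurable function of $B$, whose law does not depend on $n$, so it converges in law jointly with $Y^{\delta,n}_T$. Fatou's lemma and \eqref{eqn-dir} give $\|Y^\delta-X-\delta M\|=o(\delta)$.

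By It\^o's formula and \eqref{eqn-cell}, the marginals $\mu_t$ of $Y^\delta$ satisfy $\partial_t\mu=\frac12\partial_x^2(\sigma^2\mu)$. By Theorem~\ref{thm-sup}, they are the marginals of a weak solution of the equation for $X$. The coefficient $\sigma$ is Lipschitz or $\frac12$-H\"older, so this solution is unique in law by the Yamada--Watanabe theorem. Thus $Y^\delta$ is calibrated.

For $d>1$, carry out Steps 1--3 for each coordinate on the original space, and take a joint limit point in Step~4.
\end{proof}

\section{Proofs for smooth models}\label{sec-sv}
Let Assumption~\ref{asmp-sv} hold, and put $a=|\Sigma|^2$. Choose $t_1\in(0,t_0)$ close to $t_0$, and a bounded open interval $O'\supset[k_-,k_+]$ with closure in $O$, such that $\rho>0$ on $[t_1,T]\times\overline{O'}$. All estimates below are for $t\in[t_1,T]$. A dot denotes $\partial_t$ and a prime denotes $\partial_x$.

For $r\ge0$, let $\cW^r$ be the space of functions on $[t_1,T]\times\R$ with $\psi\in L^2_tH^{r+2}_x$ and $\dot\psi\in L^2_tH^r_x$. Let $\cW^r_0$ be its subspace with $\psi(t_1,\cdot)=0$. We extend such functions by zero to $t<t_1$. Let $\cW^\infty$ be the space of functions with $\psi,\dot\psi\in L^\infty_tH^r_x$ for every $r$.

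We need a linear operator $\Ext$ that extends functions on $\cK$ to functions with compact support in $(t_1,T]\times O'$. Reflect evenly in $t$ at $t_0$, apply the extension operator of \citet[Chapter~VI]{Stein} in $x$, and multiply by a cutoff. Stein's operator is bounded on all Sobolev spaces $W^{j,p}$, $1\le p\le\infty$. So $\Ext$ preserves the bounds defining $\cW^0$ and $\cW^\infty$, as well as $L^\infty$ bounds on $(\psi,\dot\psi,\psi'')$.

For a smooth process $G$, let $\rho^G(t,\cdot)$ be the density of $E[G_t;Z_t\in\md x]$. By \eqref{eqn-ibp} with $s=t$, it lies in $L_t^\infty H^r_x$ for every $r$. If $G$ is an It\^o process with smooth coefficients, It\^o's formula shows that $\rho^G\in\cW^\infty$. In particular $\rho\in\cW^\infty$. Since $\rho^2\le\rho^a\rho^{1/a}$, both $\rho$ and $\rho^a$ are bounded away from zero on $[t_1,T]\times O'$.

We call $M=\int\la\alpha,\md B\ra$ a \emph{smooth martingale} if $\alpha$ is smooth. Smooth martingales are dense in $\bH$.

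\subsection{The linearized constraint}
For $M=\int\la\alpha,\md B\ra\in\bH$ and smooth $G$, put
\[
AM(t,x)=E[M_t\1_{\{Z_t>x\}}],\qquad\mu^G(t,v)=E[G_tM_te^{ivZ_t}].
\]
The function $AM$ is continuous. By \eqref{eqn-T}, $M\in\cT$ if and only if $AM=0$ on $\cK$. Since $E[M_t]=0$, we have $\widehat{AM}=E[M_t(e^{ivZ_t}-1)]/(iv)$. With It\^o's formula, this gives
\begin{equation}\label{eqn-A}
|\widehat{AM}|\le C\|M\|,\qquad iv\,\widehat{AM}=\mu^1,\qquad
\partial_t\widehat{AM}=\tfrac{iv}2\mu^a+\mu^b+E[\la\Sigma_t,\alpha_t\ra e^{ivZ_t}].
\end{equation}

The next estimate is of the type introduced for Brownian motion by \citet{Davie}: integrating in time along $Z$ gains one derivative in space.

\begin{lem}\label{lem-A}
The map $A:\bH\to\cW^0$ is bounded, and it sends smooth martingales into $\cW^\infty$.
\end{lem}
\begin{proof}
The second assertion follows from \eqref{eqn-A} and \eqref{eqn-ibp}. For the first, consider the last term in \eqref{eqn-A}. By the Cauchy--Schwarz inequality, it is the Fourier transform of a function whose squared $L^2_x$ norm is at most $\|\rho^a\|_\infty E[|\alpha_t|^2]$. It remains to prove that $\|\la v\ra\mu^G\|_{L^2(\md t\md v)}\le C\|M\|$ for smooth $G$.

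For bounded and compactly supported $g$, we have
\[
\iint g\la v\ra\mu^G\md v\md t=E[M_T\zeta],\qquad\zeta=\iint g(t,v)\la v\ra G_te^{ivZ_t}\md v\md t .
\]
The quantity $E[|\zeta|^2]$ is a Hermitian form in $g$. By \eqref{eqn-ibp}, its kernel at the points $(s,u)$ and $(t,v)$, with $s<t$, is bounded by
\[
C\la u\ra\la v\ra\la v-u\ra^{-3}\la v\sqrt{t-s}\ra^{-4}\le C\la v-u\ra^{-2}\la v\ra^2\la v\sqrt{t-s}\ra^{-4}.
\]
We have $\sup_v\int_0^T\la v\ra^2\la v\sqrt\tau\ra^{-4}\md\tau<\infty$. Integrating first in time, we see that the bound has uniformly bounded integrals in $(s,u)$ and in $(t,v)$. Schur's test gives $E[|\zeta|^2]\le C\|g\|_{L^2}^2$.
\end{proof}

\subsection{A right inverse}
\begin{prop}\label{prop-R}
There is a bounded linear map $R:\cW^0\to\bH$ such that $R\phi$ depends only on $\phi|_\cK$ and $AR\phi=\phi$ on $\cK$. If $\phi\in\cW^\infty$, then $R\phi$ is a smooth martingale.
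\end{prop}
\begin{proof}
We use a parametrix. For $\psi\in\cW^0_0$, define
\[
R_0\psi=\int\la\alpha,\md B\ra,\qquad\alpha_s=\Bigl(\frac{\dot\psi(s,Z_s)}{a_s}-\frac12\psi''(s,Z_s)\Bigr)\Sigma_s .
\]
Since $\rho^{1/a}$ and $\rho^a$ are bounded, $R_0:\cW_0^0\to\bH$ is bounded. Put $\mathsf K\psi=AR_0\psi-\rho\psi\in\cW^0_0$. We show that $\mathsf K$ is of lower order. In Steps 1 and 2 we may assume, by density, that $\psi\in C_c^\infty((t_1,T]\times\R)$.

\emph{Step 1: a kernel estimate.} Let $G$ be $\kappa$-smooth and let $M=R_0\psi$. Put
\[
\nu^G(t,v)=E[G_t\psi(t,Z_t)e^{ivZ_t}],\qquad\Delta^G=\mu^G-iv\,\nu^G .
\]
By Lemma~\ref{lem-ibp}, for $s<t$,
\[
\MD_s(G_te^{ivZ_t})=e^{ivZ_t}(ivG_t\Sigma_s+\Xi),\qquad\Xi=ivG_tU_{s,t}+\MD_sG_t,
\]
where $\|\Xi\|_{k,p}\le C(t-s)^{\kappa-1/2}\la v\sqrt{t-s}\ra$. Expand $\psi(t,Z_t)$ by It\^o's formula, and use the duality between $\MD$ and the It\^o integral. With the derivatives of $\psi$ evaluated at $(s,Z_s)$, we find
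\begin{align*}
\mu^G&=\int_{t_1}^tE\Bigl[e^{ivZ_t}\Bigl(ivG_t\bigl(\dot\psi-\tfrac12a_s\psi''\bigr)+\la\alpha_s,\Xi\ra\Bigr)\Bigr]\md s,\\
\nu^G&=\int_{t_1}^tE\Bigl[e^{ivZ_t}\Bigl(G_t\bigl(\dot\psi+\tfrac12a_s\psi''+b_s\psi'+iva_s\psi'\bigr)+\psi'\la\Sigma_s,\Xi\ra\Bigr)\Bigr]\md s .
\end{align*}
Scalar products of complex vectors are bilinear here. Therefore
\[
\Delta^G=\int_{t_1}^tE\Bigl[e^{ivZ_t}\Bigl(-ivG_t\bigl(a_s(\psi''+iv\psi')+b_s\psi'\bigr)+\la\alpha_s-iv\psi'\Sigma_s,\Xi\ra\Bigr)\Bigr]\md s .
\]
Insert $\psi(s,x)=\frac1{2\pi}\int\hat\psi(s,u)e^{-iux}\md u$, and put $\Psi=|\partial_s\hat\psi|+\la u\ra^2|\hat\psi|$. The combination $\psi''+iv\psi'$ has symbol $u(v-u)$, which is the cancellation we need. Every deterministic factor that arises is then at most $C\la v-u\ra^2\Psi(s,u)$. The random factors are $G_ta_s$, $G_tb_s$, $\la\Sigma_s,\Xi\ra$ and $\la\Sigma_s,\Xi\ra/a_s$. The phase is $(v-u)Z_s+v(Z_t-Z_s)$. Hence \eqref{eqn-ibp} gives, for every $n$,
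\begin{equation}\label{eqn-ker}
|\Delta^G(t,v)|\le C_n\int_{t_1}^t\!\!\int k_v(t-s)\la v-u\ra^{-n}\Psi(s,u)\md u\md s,\qquad k_v(\tau)=\tau^{\kappa-1/2}\la v\sqrt\tau\ra^{-4}.
\end{equation}
For $\lambda\ge1$, elementary estimates give
\begin{equation}\label{eqn-k}
\int_0^Tk_v\md\tau\le C\la v\ra^{-1-2\kappa},\qquad\int_0^Te^{-\lambda\tau}k_v\md\tau\le C\lambda^{-\kappa}\la v\ra^{-1},\qquad\int_0^Tk_v^2\md\tau\le C .
\end{equation}

\emph{Step 2: the error operator.} We have $\widehat{\rho\psi}=\nu^1$. By It\^o's formula,
\[
\partial_t\nu^1=-\tfrac{v^2}2\nu^a+iv\nu^b+E\bigl[e^{ivZ_t}\bigl(\dot\psi+\tfrac12a_t\psi''+b_t\psi'+iva_t\psi'\bigr)(t,Z_t)\bigr].
\]
Subtract this from \eqref{eqn-A}, where $\la\Sigma,\alpha\ra=\dot\psi-\frac12a\psi''$, and integrate by parts in $x$. The result is
\begin{equation}\label{eqn-K}
iv\,\widehat{\mathsf K\psi}=\Delta^1,\qquad
\partial_t\widehat{\mathsf K\psi}=\tfrac{iv}2\Delta^a+\Delta^b+\widehat{\vartheta\psi'},\qquad\text{where }\vartheta=(\rho^a)'-\rho^b .
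\end{equation}
Apply Young's inequality to \eqref{eqn-ker}, first in $t$ and then in $v$. With the first bound in \eqref{eqn-k} and $2\kappa\le1$, this shows that
\begin{equation}\label{eqn-gain}
\mathsf K:\cW^r_0\to\cW_0^{r+2\kappa}\quad\text{is bounded for every }r\ge0 .
\end{equation}

Next let $|\cdot|_\lambda$ be the norm of $L^2(e^{-2\lambda t}\md t\md x)$, and equip $\cW_0^0$ with the norm $\|\psi\|_\lambda=|\dot\psi|_\lambda+|\psi''|_\lambda$. Since $\psi(t_1,\cdot)=0$,
\[
|\psi|_\lambda\le\lambda^{-1}\|\psi\|_\lambda,\qquad|\psi'|_\lambda\le\bigl(|\psi|_\lambda|\psi''|_\lambda\bigr)^{1/2}\le\lambda^{-1/2}\|\psi\|_\lambda .
\]
The second bound in \eqref{eqn-k} now gives $\|\mathsf K\psi\|_\lambda\le C\lambda^{-\kappa}\|\psi\|_\lambda$.

\emph{Step 3: inversion.} Let $\chi\in C_c^\infty(O')$ equal one on $[k_-,k_+]$. Multiplication by $\chi/\rho$ preserves each $\cW_0^r$ and $\cW^\infty$. It is bounded for $\|\cdot\|_\lambda$, uniformly in $\lambda\ge1$. For large $\lambda$, the contraction principle gives a unique $\psi\in\cW_0^0$ with
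\begin{equation}\label{eqn-psi}
\psi=\frac\chi\rho\bigl(\Ext(\phi|_\cK)-\mathsf K\psi\bigr).
\end{equation}
Set $R\phi=R_0\psi$. This map is linear and bounded. On $\cK$ we have $AR\phi=\rho\psi+\mathsf K\psi=\phi$.

Let $\phi\in\cW^\infty$. Iterating \eqref{eqn-gain} in \eqref{eqn-psi} shows that $\psi$ and $\mathsf K\psi$ lie in every $\cW_0^r$, and hence in every $L^\infty_tH^r_x$. By \eqref{eqn-ker}, the Cauchy--Schwarz inequality in $s$ and the last bound in \eqref{eqn-k}, we have $\la v\ra^r\Delta^G\in L^\infty_tL^2_v$ for all $r$. Then \eqref{eqn-K} gives $\mathsf K\psi\in\cW^\infty$, so $\psi\in\cW^\infty$. After a change on a null set of times, $\alpha$ is therefore smooth.
\end{proof}

\subsection{Exact calibration}
\begin{proof}[Proof of Theorem~\ref{thm-sv}]
By Lemma~\ref{lem-A} and Proposition~\ref{prop-R}, $\mathrm{Id}-RA$ is a bounded projection of $\bH$ onto $\cT$ which preserves smooth martingales. So smooth martingales are dense in $\cT$. By Lemma~\ref{lem-key}, it suffices to show that a smooth $M\in\cT$ is attainable.

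Let $\widetilde B$ be an independent scalar Brownian motion. Put
\[
N=-\tfrac12R\rho^{M^2},\qquad S=M+\delta N,\qquad D=\delta S+\delta^2\widetilde B,\qquad\widetilde Y=X+D .
\]
The martingale $N$ is smooth, and it will cancel the second-order error. The term $\delta^2\widetilde B$ ensures that $\widetilde Y_t$ has a bounded density.

\emph{Step 1: a Fourier expansion.} For smooth $G$, put
\[
\mathcal R^G(t,v)=E[G_te^{iv(Z_t+D_t)}]-\sum_{j=0}^2\frac{(iv\delta)^j}{j!}E[G_tS_t^je^{ivZ_t}].
\]
The first expectation equals $e^{-\delta^4v^2t/2}E[G_te^{iv\delta S_t}e^{ivZ_t}]$. We apply \eqref{eqn-ibp} with $s=t$ and $n=6$. For $|v|\le1/\delta$, the second-order Taylor remainder of $e^{iv\delta S_t}$ is $O(|v\delta|^3)$ in every norm $\|\cdot\|_{k,p}$. Hence
\[
|\mathcal R^G|\le C(|v\delta|^3+\delta^4v^2)\la v\ra^{-6}.
\]
For $|v|>1/\delta$ we have $\|G_te^{iv\delta S_t}\|_{6,2}\le C|v\delta|^6$. Hence $|\mathcal R^G|\le C\delta^6e^{-\delta^4v^2t_1/2}+C|v|^{-4}$. Together these bounds give
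\begin{equation}\label{eqn-rem}
\sup_t\int(1+v^{-2})|\mathcal R^G(t,v)|\md v\le C\delta^3 .
\end{equation}
By Fourier inversion, the density of $E[G_t;Z_t+D_t\in\md x]$ is
\begin{equation}\label{eqn-dens}
\rho^G-\delta(\rho^{GS})'+\tfrac{\delta^2}2(\rho^{GS^2})''+O(\delta^3),
\end{equation}
uniformly in $(t,x)$.

Since $E[D_t]=0$, the function $k\mapsto E[(Z_t+D_t-k)^+-(Z_t-k)^+]$ is integrable. Its Fourier transform is $-v^{-2}E[e^{ivZ_t}(e^{ivD_t}-1)]$. By \eqref{eqn-rem} with $G=1$, it equals
\begin{equation}\label{eqn-call}
\delta AS+\tfrac{\delta^2}2\rho^{S^2}+O(\delta^3)=\delta AM+\delta^2\bigl(AN+\tfrac12\rho^{M^2}\bigr)+O(\delta^3).
\end{equation}
On $\cK$, both displayed coefficients vanish.

\emph{Step 2: the calibration error.} Put $q=c^X-c^{\widetilde Y}$. We claim that
\begin{equation}\label{eqn-q}
\|q\|_{L^\infty(\cK)}+\|\dot q\|_{L^\infty(\cK)}+\|q''\|_{L^\infty(\cK)}\le C\delta^3 .
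\end{equation}
Choose $r>0$ such that the $r$-neighbourhood of $[k_-,k_+]$ lies in $O$, and let $k\in[k_-,k_+]$. On $\{Z_t\in O\}$ we have $X_t=Z_t$. On the complement, $X_t$ and $Z_t$ lie on the same side of $k$, at distance at least $r$. Thus $-q$ differs from \eqref{eqn-call} by at most $2E[|D_t|\1_{\{|D_t|\ge r\}}]=O(\delta^3)$. This proves the bound for $q$.

Let $\tilde a=\md[\widetilde Y]/\md t$. The functions $(c^{\widetilde Y})''$ and $2\dot c^{\widetilde Y}$ are the densities of $P(\widetilde Y_t\in\md k)$ and $E[\tilde a_t;\widetilde Y_t\in\md k]$. Given $B$, the variable $\widetilde Y_t$ is Gaussian with mean $X_t+\delta S_t$ and variance $\delta^4t$. So the event $\{Z_t\notin O\}$ contributes to these densities on $\cK$ at most
\[
C\delta^{-2}E\Bigl[(1+\tilde a_t)\Bigl(\1_{\{\delta|S_t|>r/2\}}+e^{-r^2/(8\delta^4T)}\Bigr)\Bigr]=O(\delta^3).
\]
Here we used that $S_t$ has all moments and that $\tilde a_t$ is bounded in some $L^p$ with $p>1$, by Assumption~\ref{asmp-sv}(b). The same estimate holds for $Z+D$ with any smooth weight. On $\{Z_t\in O\}$ we have $\widetilde Y_t=Z_t+D_t$, and $\tilde a_t$ coincides with a polynomial in $\delta$ with smooth coefficients and constant term $a_t$.

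By \eqref{eqn-dens}, each of $q''$ and $\dot q$ therefore has the form $\delta q_1+\delta^2q_2+O(\delta^3)$ in $L^\infty(\cK)$, where $q_1$ and $q_2$ do not depend on $\delta$. Test against smooth functions supported in the interior of $\cK$. Since $q=O(\delta^3)$, we find $q_1=q_2=0$. This proves \eqref{eqn-q}.

\emph{Step 3: removing the error.} Let $\eps=\delta^{5/2}$ and $h=\frac{1-\eps}\eps\Ext(q|_\cK)$. Then $h$, $\dot h$ and $h''$ are $O(\delta^{1/2})$ and are supported in $(t_1,T]\times O'$. For $t\in[0,T]$, define
\[
p_t(\mathrm dx)=P(X_t\in\mathrm dx)+h''(t,x)\md x,\qquad j_t(\mathrm dx)=E[\Phi'(Z_t)^2a_t;X_t\in\mathrm dx]+2\dot h(t,x)\md x .
\]
On the support of $h$, the first terms have densities $\rho$ and $\rho^a$, which are bounded away from zero. So for small $\delta$, the $p_t$ form a weakly continuous family of probability measures, and $j_t=\bar a(t,\cdot)p_t$ for a Borel function $\bar a\ge0$. Moreover $\partial_tp=\frac12\partial_x^2j$, and $\int_0^Tj_t(\R)\md t\le C$. Theorem~\ref{thm-sup} gives a continuous martingale $\overline Y$ with absolutely continuous quadratic variation such that
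\[
\overline Y_0=X_0,\qquad\|\overline Y-X_0\|\le C,\qquad c^{\overline Y}=c^X+h .
\]
Take $\overline Y$ independent of $(B,\widetilde B)$, and toss an independent coin at time zero. Let $Y=\overline Y$ with probability $\eps$, and $Y=\widetilde Y$ otherwise. On $\cK$,
\[
c^Y=(1-\eps)(c^X-q)+\eps\Bigl(c^X+\frac{1-\eps}\eps q\Bigr)=c^X .
\]
Thus $Y$ is a calibrated model, and $\|Y-X-\delta M\|^2\le C\delta^4+C\eps=o(\delta^2)$.

For $d>1$, use independent auxiliary randomness for each coordinate.
\end{proof}

\section{Proofs of necessity and rigidity}\label{sec-rough}
Assume \eqref{eqn-hom}, let $\cK$ be the full surface, and let $L^x$ be the jointly continuous local times of $X$. Given a calibrated model $Y$ with $\|Y-X\|\le\delta$, put
\[
z=(Y-X)/\delta,\qquad\ell_\Psi(x)=E\int_0^T\Psi(z_t)\md L^x_t,\qquad\Psi_0(y)=\frac{y^2}{1+y^2}.
\]
The function $\ell_\Psi$ is continuous when $\Psi$ is bounded and continuous. By Lemma~\ref{lem-loc} and Doob's inequality,
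\begin{equation}\label{eqn-mom}
\sup_xE\int_0^T(1+z_t^2)\md L^x_t\le C .
\end{equation}
Constants in this section do not depend on $Y$ or $\delta$. The next proposition says that a calibrated model can depart from $X$ at a level $x_0$ only if $\fm$ is regular near $x_0$ at scale $\delta$. Its proof follows the pattern of elliptic regularity for pseudodifferential operators.

\begin{prop}\label{prop-ell}
For every $x_0\in\R$ and $c>0$ there are an open interval $J\ni x_0$ and $\theta_0>0$ with the following property. For each $\eta\in C_c^\infty(J)$ there is $C$ such that
\[
\ell_{\Psi_0}(x_0)\ge c\quad\Longrightarrow\quad Q_\eta\Bigl(\frac{\theta_0}{16\delta}\Bigr)\le C .
\]
\end{prop}
\begin{proof}
\emph{Step 1: regularity of $\ell_\Psi$.} Let $J_1=(x_0-1,x_0+1)$, $\Psi\in C_b^2$ and $h\in C_c^\infty(J_1)$, and put $\tilde h(x)=\int_{-\infty}^xh$. Apply It\^o's formula to $\Psi(z)\tilde h(X)$ and use the occupation times formula. This gives
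\begin{align*}
\frac12\int h'\ell_\Psi\md x={}&E[\Psi(z_T)\tilde h(X_T)]-\Psi(0)\tilde h(X_0)\\
&-\frac12E\int_0^T\Psi''(z)\tilde h(X)\md[z]-E\int_0^T\Psi'(z)h(X)\md[z,X].
\end{align*}
We have $\|\tilde h\|_\infty\le C\|h\|_{L^2}$. By the Kunita--Watanabe inequality, the last term is at most
\[
\Bigl(E\int_0^T|\Psi'(z)|\md[z]\Bigr)^{1/2}\|\ell_{|\Psi'|}\|_\infty^{1/2}\|h\|_{L^2}
\]
in absolute value. Hence
\begin{equation}\label{eqn-H1}
\|\ell_\Psi\|_{H^1(J_1)}\le C\Bigl(|\Psi(0)|+E[|\Psi(z_T)|]+E\int_0^T(|\Psi'|+|\Psi''|)(z)\md[z]+\|\ell_{|\Psi|+|\Psi'|}\|_\infty\Bigr).
\end{equation}

\emph{Step 2: the symbol.} Define
\[
s(x,\theta)=E\int_0^T(1-e^{i\theta z_t})\md L^x_t .
\]
By \eqref{eqn-mom}, $s$ and its first two derivatives in $\theta$ are bounded. Let $\zeta$ be a Schwartz function such that $\hat\zeta=1$ on $[-1,1]$ and $\hat\zeta$ is supported in $(-\pi,\pi)$. Poisson summation gives $e^{i\theta y}=\sum_{n\in\mathbb Z}\zeta(y-n)e^{in\theta}$ for $|\theta|\le1$. For $j=0,1,2$,
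\[
\sum_n|\zeta^{(j)}(y-n)|\le C,\qquad|\zeta^{(j)}(y-n)|\le C\la y\ra^2\la n\ra^{-2}.
\]
Apply \eqref{eqn-H1} to $\Psi=1$ and to each $\Psi=\zeta(\cdot-n)$, and sum over $n$. The first bound and $E[[z]_T]\le1$ control the first three terms. The second bound and \eqref{eqn-mom} control the last. We obtain
\begin{equation}\label{eqn-s}
s(x,\theta)=\sum_ns_n(x)e^{in\theta}\quad\text{for }|\theta|\le1,\qquad\sum_n\|s_n\|_{H^1(J_1)}\le C .
\end{equation}

Suppose that $\ell_{\Psi_0}(x_0)\ge c$. By \eqref{eqn-H1}, $\ell_{\Psi_0}\ge c/2$ on an interval $J\subset J_1$ around $x_0$ which does not depend on $Y$ or $\delta$. By \eqref{eqn-mom}, there is $\theta_0\in(0,1]$ such that
\[
E\int_0^T\Psi_0(z)\1_{\{|z|\le1/\theta_0\}}\md L^x\ge c/4\qquad\text{for }x\in J .
\]
Since $1-\cos y\ge y^2/4$ for $|y|\le1$, it follows that
\begin{equation}\label{eqn-ell}
\operatorname{Re}s(x,\theta)\ge c\,\theta^2/16\qquad\text{for }x\in J,\ |\theta|\le\theta_0 .
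\end{equation}

\emph{Step 3: inverting the symbol.} Let $\chi\in C_c^\infty(0,\theta_0)$ equal one on $[\theta_0/16,\theta_0/2]$. Put $q(x,\theta)=\eta(x)\chi(\theta)/s(x,\theta)$, and expand it in a Fourier series on $\theta\in[-\pi,\pi]$. By \eqref{eqn-ell}, the functions $\chi/s$ and $\chi/s^2$ are bounded in $C^2_\theta$, uniformly in $x\in J$. Their Fourier coefficients are thus $O(\la n\ra^{-2})$, uniformly in $x$. Moreover,
\[
\partial_xq=\eta'\chi/s-\eta\,(\chi/s^2)\,\partial_xs .
\]
Together with \eqref{eqn-s}, this gives
\begin{equation}\label{eqn-qn}
q(x,\theta)=\sum_nq_n(x)e^{in\theta},\qquad\sum_n\|q_n\|_{H^1(\R)}\le C .
\end{equation}

\emph{Step 4: testing the calibration.} Let $R=\theta_0/(16\delta)$. Take $\phi\in C_c^\infty(R,8R)$ and put $h(x)=\int\phi(u)e^{iux}\md u$. Define the bounded continuous function
\[
\Theta(y,x)=\sum_nq_n(y)h(x+n\delta)=\int q(y,\delta u)\phi(u)e^{iux}\md u .
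\]
Since $\md t=\fm(X)\md[X]$, the occupation times formula gives
\[
E\int_0^T\bigl(\Theta(X_t,X_t)-\Theta(X_t,Y_t)\bigr)\md t=\iint\fm(x)\,(qs)(x,\delta u)\,\phi(u)e^{iux}\md u\md x=\int\widehat{\eta\fm}(u)\phi(u)\md u .
\]
As $Y_t$ and $X_t$ have the same law, we may replace $\Theta(X_t,X_t)$ by $\Theta(Y_t,Y_t)$ on the left. With norms in $L^2(\md t\otimes P)$, we get
\[
\Bigl|\int\widehat{\eta\fm}\,\phi\md u\Bigr|\le\sum_n\|q_n(Y)-q_n(X)\|\,\|h(Y+n\delta)\| .
\]
Using equality of the marginals again, $\|h(Y+n\delta)\|=\|h(X+n\delta)\|\le C\|\phi\|_{L^2}$. By \eqref{eqn-max} and \eqref{eqn-mom},
\[
\|q_n(Y)-q_n(X)\|^2\le\delta^2\int\fm(x)\,(q_n')^\star(x)^2\,E\Bigl[\int_0^Tz_t^2\md L^x_t\Bigr]\md x\le C\delta^2\|q_n\|_{H^1}^2 .
\]
By \eqref{eqn-qn}, $|\int\widehat{\eta\fm}\,\phi\md u|\le C\delta\|\phi\|_{L^2}$. Thus $\int_R^{8R}|\widehat{\eta\fm}|^2\md u\le C\delta^2$, which is the claim.
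\end{proof}

\begin{lem}\label{lem-pay}
For every $x_0$ there is a two-date payoff $f$ such that the projection $M$ of $\nabla f$ on $\cT$ satisfies $E\int_0^TM_t^2\md L^{x_0}_t>0$.
\end{lem}
\begin{proof}
The process $X$ is a regular diffusion on $\R$ in natural scale. It has a positive continuous transition density with respect to $\fm(x)\md x$ \citep[Section~4.11]{IM}. Fix $0<s<s'<T$. Let $f(\omega)=\arctan(\omega_s)h(\omega_T)$, where $h'\in C_c^\infty$ is nonnegative, not identically zero, and vanishes at $x_0$. Put $u(t,x)=E[h'(X_T)|X_t=x]$. By Lemmas~\ref{lem-grad} and \ref{lem-markov}, there is a Borel function $k$ such that, for $s\le t\le t'$,
\[
M_{t'}-M_t=\arctan(X_s)\bigl(u(t',X_{t'})-u(t,X_t)\bigr)-\int_t^{t'}k(r,X_r)\md X_r .
\]
The function $u(\cdot,x_0)$ is continuous, positive before $T$, and zero at $T$. So $(s',T)$ contains two nondegenerate closed intervals $I_1<I_2$ on which it takes disjoint sets of values. The event $F$ that $L^{x_0}$ increases on both intervals has positive probability. On $F$, let $\tau_j$ be the first point of $I_j$ in the support of $\md L^{x_0}$.

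Suppose that $\int_0^TM^2\md L^{x_0}=0$ almost surely. Then $M_{\tau_1}=M_{\tau_2}=0$ on $F$, and so
\[
\arctan(X_s)=\frac{\int_{\tau_1}^{\tau_2}k(r,X_r)\md X_r}{u(\tau_2,x_0)-u(\tau_1,x_0)}\qquad\text{on }F .
\]
The right-hand side and the event $F$ are determined by $(X_t)_{t\ge s'}$. But the conditional law of $X_s$ given $(X_t)_{t\ge s'}$ has a density. This forces $P(F)=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-rough}]
(i) Fix $x_0$, and take $f$ and $M$ from Lemma~\ref{lem-pay}. Then $\Ucal=\|M\|>0$. For each small $\delta$, choose a calibrated model that attains $V(\delta)$ up to $\delta^2$. By \eqref{eqn-main}, $E[(\nabla f)_Tz_T]\to\|M\|$. Calibration gives $E[(\nabla g)_Tz_T]\to0$ for each vanilla portfolio $g$. Since $\|z\|\le1$, the same holds with $\nabla g$ replaced by any element of $\cV$. Hence $E[M_Tz_T]\to\|M\|$, which implies $\bigl\|z-M/\|M\|\bigr\|\to0$. By Lemma~\ref{lem-loc},
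\[
\ell_{\Psi_0}(x_0)\longrightarrow E\int_0^T\Psi_0(M_t/\|M\|)\md L^{x_0}_t>0 .
\]
Proposition~\ref{prop-ell} thus applies for all small $\delta$. So $Q_\eta$ is bounded for every $\eta$ supported near $x_0$. A partition of unity gives $\eta\fm\in B^1_{2,\infty}$ for all $\eta\in C_c^\infty$. This space embeds in $H^s$ for $s<1$. As $\sigma$ is a Lipschitz function of $\fm$, the remaining assertions follow.

(ii) Lemma~\ref{lem-pay} gives two-date payoffs with $\Ucal>0$. Now take any sequence $\delta\to0$, and calibrated models with $\|Y-X\|\le\delta$. Since $\sigma$ is everywhere rough, Proposition~\ref{prop-ell} shows that $\ell_{\Psi_0}(x)\to0$ for every $x$. We have $\ell_{\Psi_0}\le\ell_1$ and $\int\fm\,\ell_1\md x=T$. By dominated convergence,
\[
E\int_0^T\Psi_0(z_t)\md t=\int\fm\,\ell_{\Psi_0}\md x\longrightarrow0 .
\]
So $z\to0$ in $\md t\otimes P$-measure, while $\|z\|\le1$. Let $N=\nabla f$. By uniform integrability, $E\int_0^T|N_tz_t|\md t\to0$. Also $|E[N_Tz_T]-E[N_tz_t]|\le E[(N_T-N_t)^2]^{1/2}$. Averaging over $t\in[T-r,T]$ gives
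\[
\limsup_{\delta\to0}|E[N_Tz_T]|\le E[(N_T-N_{T-r})^2]^{1/2}.
\]
The right-hand side tends to zero with $r$. By the definition of the gradient, $E[f(Y)]-E[f(X)]=o(\delta)$. Since the models were arbitrary, $V(\delta)=V(0)+o(\delta)$.
\end{proof}

\section{Auxiliary proofs}\label{sec-aux}

\begin{proof}[Proof of Lemma~\ref{lem-grad}]
The derivative $f'(X)$ is an $\cF_T$-measurable vector measure on $[0,T]$, and its total variation is square-integrable. By Doob's inequality, $M\mapsto E[f'(X)M]$ is bounded on $\bH$. This defines $\nabla f$.

Let $Y$ be a model, and put $D=Y-X$. Since $B$ is a Brownian motion in the larger filtration, $E[D_t|\cF_T]=E[D_t|\cF_t]=:M_t$, and $M\in\bH$. Approximating by Riemann sums, we get
\[
E[f'(X)D]=E[f'(X)M]=E[\la(\nabla f)_T,D_T\ra].
\]
Put
\[
\eps(r)=\sup_{0<\|\omega\|_\infty\le r}\frac{|f(X+\omega)-f(X)-f'(X)\omega|}{\|\omega\|_\infty}.
\]
Then $\eps(r)\le C(1+\|X\|_\infty+r)$, and $\eps(r)\to0$ almost surely as $r\to0$. By the Cauchy--Schwarz and Doob inequalities, the expected remainder is at most
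\[
C\|D\|\Bigl(\|\eps(r)\|_{L^2}+\bigl\|(1+\|X\|_\infty)\1_{\{\|D\|_\infty>r\}}\bigr\|_{L^2}+\|D\|\Bigr).
\]
Take $r=\|D\|^{1/2}$, so that $P(\|D\|_\infty>r)\le4\|D\|$. The bracket then tends to zero with $\|D\|$, uniformly over models.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-loc}]
For $\lambda>0$, let $\tau=\inf\{t\ge s:D_t^2>\lambda\}\wedge s'$. Tanaka's formula gives
\[
E[L^x_{s'}-L^x_\tau\,|\,\text{the past at }\tau]\le E[|S_{s'}-S_\tau|\,|\,\text{the past at }\tau]\le C\sqrt{s'-s}\,\1_{\{\tau<s'\}}.
\]
Hence $E\int_s^{s'}\1_{\{D^2>\lambda\}}\md L^x\le C\sqrt{s'-s}\,P(\sup_{t\le s'}D_t^2>\lambda)$. Integrate over $\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-ibp}]
We have $U_{s,t}=\int_s^t\MD_sb_r\md r+\int_s^t\MD_s\Sigma_r\md B_r$. For predictable $G$ and $p\ge2$, the BDG inequality gives
\[
\Bigl\|\int_s^tG\md B\Bigr\|_{k,p}^2\le C\int_s^t\|G_r\|_{k,p}^2\md r .
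\]
This yields the bound on $U$. It also shows that $\zeta=(Z_s,(Z_t-Z_s)/\sqrt{t-s})$ is bounded in every norm $\|\cdot\|_{k,p}$, uniformly in $s<t$.

Put $\gamma_{s,t}=(t-s)^{-1}\int_s^t|\MD_rZ_t|^2\md r$. For $\eps\in(0,1)$, let $A_1$ and $A_2$ be the averages of $|\Sigma_r|^2$ and $|U_{r,t}|^2$ over $r\in[t-\eps(t-s),t]$. Then $\gamma_{s,t}\ge\eps(A_1/2-A_2)$. By Jensen's inequality, $A_1$ has uniformly bounded negative moments. Also $\|A_2\|_{L^p}\le C_p\eps^{2\kappa}$. So for every $p$,
\[
P(\gamma_{s,t}<\eps^{1+\kappa})\le P(A_1<4\eps^\kappa)+P(A_2>\eps^\kappa)\le C_p\eps^{\kappa p}.
\]
Thus $\gamma_{s,t}$ has negative moments of all orders, uniformly in $0\le s<t\le T$. Since $\MD_rZ_s=0$ for $r>s$, the Malliavin matrix of $\zeta$ has determinant at least $s\,\gamma_{0,s}\gamma_{s,t}$.

We now use integration by parts \citep[Proposition~2.1.4]{Nualart}. For a multi-index $\beta$ with $|\beta|\le n$ and $h\in C_b^\infty(\R^2)$, it gives
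\[
|E[F\,\partial^\beta h(\zeta)]|\le C\|F\|_{n,2}\|h\|_\infty .
\]
The constant depends only on finitely many Sobolev norms of $\zeta$ and negative moments of the determinant. It is therefore uniform in $t_1\le s<t\le T$. Taking $h(x,y)=e^{iwx+iv\sqrt{t-s}\,y}$ gives \eqref{eqn-ibp}. For $s=t$, use the scalar variable $\zeta=Z_s$.
\end{proof}

\end{document}
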